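\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Large Initialization Turns Lazy Training of Tanh Networks into Support Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Luo and Zhou (arXiv:2404.04859) describe the training of a wide deep network as lazy, and governed by a kernel, whenever the initial scale $\kappa$ grows like a power of the width $m$. Their activation must have different slopes at $\pm\infty$, which excludes $\tanh$. We ask what a $\tanh$ network learns in the same region. We answer this for networks of any depth in which one hidden layer, at any position, is initialized large. The loss still decays exponentially and the weights still barely move, but training follows a nonlinear equation, which we determine. Suppose for instance that the third or a later hidden layer has entries of standard deviation $\beta$, where $\lim\log\beta/\log m\in(-\frac12,\frac12)$, and that the other layers have the usual fan-in scale. Then the network follows its linearization if and only if $\beta\to0$. For $\beta\ll\log m$ it memorizes the data and its test predictions do not move. For $\beta=c\log m$, gradient flow on the unregularized square loss interpolates the data, while the test predictions converge to support vector regression with an explicit tube width proportional to $1/c$. For $\beta\gg\log m$ they converge to kernel interpolation, although the Neural Tangent Kernel predicts that nothing is learned.
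\end{abstract}

\section{Introduction}
The scale of the initial weights decides how a wide Neural Network (NN) trains. Small scales lead to condensation and feature learning \cite{luo2021,chen2023}. Large scales are associated with lazy training \cite{chizat2019}, in which the weights stay near their initial values and the network performs regression with its Neural Tangent Kernel (NTK) \cite{jacot2018}. Li, Luo and Zhou \cite{li2024} allow every layer its own scale and single out one product $\kappa$ of these scales. They call the region $\lim\log\kappa/\log m>0$ the theta-lazy regime, and identify it with the region in which the network is well approximated by its linearization.

Their activation function satisfies $\sigma'(-\infty)\neq\sigma'(+\infty)$, so that a layer with large weights resembles a leaky ReLU layer. This hypothesis looks technical, but it rules out every sigmoid. We therefore ask: \emph{what does a $\tanh$ network learn in the theta-lazy regime when a layer is large enough to saturate?}

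The NTK suggests a simple answer. If the pre-activations of a layer have size $\eps\gg1$, then for each input only about $m/\eps$ of its neurons are unsaturated, and different inputs use different neurons. These neurons add a large diagonal term to the Gram matrix. The linearized network uses this term to fit each label separately, and its prediction at a new input does not change.

We show that this answer fails at large $\eps$. An unsaturated neuron can change the output by about $m^{-1/2}$ of its initial size, and then it saturates too. Each sample thus owns a finite reservoir, of size about $\sqrt m/\eps$. Further neurons can be recruited from the exponential tails of $\tanh$, but the gain is only logarithmic in the accumulated force. In the language of mechanics, the layer responds elastically to a small load and yields under a large one, and the NTK sees only the elastic modulus. The part of a residual that exceeds the yield point is left to the layers above, and this part does generalize.

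Our main result (Theorem~\ref{thm:main}) makes the picture exact. The test predictions are given by a kernel $K$ of the upper layers, with coefficients that solve
\[
\dot{\bar u}=r-K\bar u-\Psi(\bar u).
\]
Here $r$ is the vector of labels minus initial outputs, and $\Psi$ is an explicit coordinatewise function, linear near zero and logarithmic at infinity. Two transitions follow when the layers below and above train at comparable rates. The linearization is valid if and only if $\eps\ll\sqrt m$ (Theorem~\ref{thm:lin}). In particular, it fails for a $\tanh$ network with two hidden layers and standard Gaussian weights. At $\eps\asymp\sqrt m\log m$, the function $\Psi$ becomes a multiple of the sign function, and the trained network computes support vector regression away from the samples (Theorem~\ref{thm:svr}). This predictor is nonlinear in the labels, so it is not kernel regression for any kernel. Throughout, $\kappa\gg\sqrt m$ and the relative change of every weight matrix is $O(m^{-1/2})$.

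The main technical difficulty is that the Gram matrix changes at leading order, and the network is driven polynomially far beyond its linear range, while the unsaturated neurons interact through the layers below. We control this interaction uniformly in time by combining restricted isometry estimates, a bound on the length of the trajectory, and a deterministic confinement lemma.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} develops the tools and states the theorems. Section~\ref{sec:concl} concludes, and the longer proofs are in the Appendix.

\section{Related Works}\label{sec:related}
Linearization theorems for smooth activations \cite{jacot2018,du2019,lee2019}, and their refinements \cite{huang2020,boix2023}, are applied to networks whose pre-activations have order one. The phase diagrams of \cite{luo2021,chen2023,li2024} let this order grow with the width, but their results on lazy training require ReLU or unequal asymptotic slopes. Our theorems do not contradict these works. They show that the condition on the slopes is essential to the kernel description. Failures of the NTK description at large weight variance are known when the depth is proportional to the width \cite{seleznova2022}, see also \cite{matveev2026}. Our depth is fixed, and we identify the dynamics that replace the linear ones up to convergence.

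Saturation has long been regarded as an obstacle to training \cite{glorot2010}. Xiao et al.~\cite{xiao2020} found that the NTK of a deep network in the chaotic phase is nearly diagonal, so that it trains without generalizing. Mehta et al.~\cite{mehta2021} observed memorization at large initialization. Closest to our conclusion is the work of Haas et al.~\cite{haas2023}, who add a small rapid oscillation to the activation. The NTK then acquires a diagonal spike, and interpolation imitates ridge regression. This corresponds to the linear part of our $\Psi$. To our knowledge, the exhaustion of the spike and its consequences have not been described.

Support vectors are known to arise from exponentially tailed classification losses \cite{lyu2020,chizat2020}. For the square loss, Woodworth et al.~\cite{woodworth2020} obtained a passage from an $\ell^2$ to an $\ell^1$ penalty in diagonal linear networks as the initialization \emph{shrinks}. Our integration of the motion of one neuron is in the spirit of their change of variables. Here, however, the $\ell^1$ penalty acts on the coefficients of the samples, and it appears as the initialization \emph{grows}. For support vector regression we refer to \cite{smola2004}. Our proofs use Gaussian conditioning as in \cite{arora2019} and the path-length argument of \cite{oymak2019}. Lemma~\ref{lem:confine} is a continuous-time relative of the perceptron boundedness theorem \cite{block1970}.

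\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. On $\R^m$ we also use the normalized inner product $\ip{v}{v'}=v^\T v'/m$ and its norm $\|v\|$, so that $\|v\|_\infty\le\sqrt m\|v\|$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm, and $*$ the adjoint. The map $v\otimes h$ sends $h'$ to $\ip{h}{h'}v$, with the Euclidean inner product if $h\in\R^d$. Functions act coordinatewise on vectors, and $\odot$ is the entrywise product.

Constants $c,C$ do not depend on $m$ or on time. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le C(\log m)^CY$. Error terms in $\R^m$ are measured in $\|\cdot\|$. Network quantities without a time argument are taken at initialization, and $\Delta$ denotes the change since initialization.

\subsection{Problem Setup}
Let $\sigma=\tanh$. As in \cite{li2024}, the network has $L\ge1$ hidden layers of width $m$,
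\[
x^{[0]}=x\in\R^d,\qquad x^{[l]}=\sigma(W^{[l]}x^{[l-1]}),\quad l\in[L],\qquad f(x)=W^{[L+1]}x^{[L]}\in\R .
\]
All initial entries are independent, and those of $W^{[l]}$ have law $\N(0,\beta_l^2)$. Set $\alpha_l=\sqrt m\beta_l$ and $\kappa=\prod_{l=1}^{L+1}\alpha_l$. Training is the gradient flow
\begin{equation}\label{eq:gf}
\frac{{\rm d}W^{[l]}}{{\rm d}t}=-\eta_l\nabla_{W^{[l]}}\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad l\in[L+1].
\end{equation}
The setting of \cite{li2024} is $\eta_l=1$. We allow general rates $\eta_l>0$ in order to include the NTK parametrization.

Define the \emph{gains} $\eps_1=\beta_1$ and $\eps_l=\alpha_l$ for $2\le l\le L$. Fix an index $k\in[L]$, the \emph{saturated layer}, and write $\eps=\eps_k$. We call the layers $l\le k$ lower and the layers $l>k$ upper, and we put
\[
\Omega_-=\sum_{l\le k}\frac{\eta_l}{\alpha_l^2},\qquad \Omega_+=\sum_{l>k}\frac{\eta_l}{\alpha_l^2},\qquad \mu=\frac{\Omega_-}{\Omega_+}.
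\]
Let $\omega_l=\eta_l\alpha_l^{-2}/\Omega_-$ and $\mu_l=\mu$ for a lower layer. Let $\omega_l=\eta_l\alpha_l^{-2}/\Omega_+$ and $\mu_l=1$ for an upper layer.

\subsection{Scales and Input Samples}
\begin{assumption}\label{as:scale}
The gains $\eps_l$ with $l\neq k$ are fixed positive numbers, and
\[
\gamma:=\lim_{m\to\infty}\frac{\log\eps}{\log m}\in(0,1).
\]
Moreover $\alpha_{L+1}\ge c$, $\mu\le C$, and each $\omega_l$ has a limit $\omega_l^*$.
\end{assumption}
\begin{assumption}\label{as:data}
The training inputs $x_1,\dots,x_n$ and the test inputs $x_{n+1},\dots,x_{n'}$ are fixed, nonzero and pairwise non-parallel. The labels are deterministic, and $Y_i:=y_i/\alpha_{L+1}$ is bounded in $m$.
\end{assumption}
The last condition says that the labels are at most of the order of the initial output. Since $\kappa\asymp\sqrt m\,\eps\,\alpha_{L+1}$, all these networks lie in the theta-lazy regime. Their behavior will depend on
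\begin{equation}\label{eq:params}
\Lambda=\frac{\eps}{\sqrt m},\qquad \Gamma=\mu\eps,\qquad S=\Lambda\Gamma .
\end{equation}
Here $1/\Lambda$ is the size of the reservoir of a sample, and $\Gamma$ is the weight of the lower layers in the Gram matrix.

\begin{remark}\label{rem:ex}
Assumption~\ref{as:scale} covers the following cases.
\begin{enumerate}
\item[(a)] Plain gradient flow with $3\le k\le L$, where every other layer has variance proportional to $1/\text{fan-in}$. Then $\mu\asymp1$ and $\Lambda=\beta_k$.
\item[(b)] The NTK parametrization $\eta_l=\beta_l^2$, with any $k$. Then $\mu=k/(L+1-k)$. For $k=1$ this is a standard network fed with inputs of norm of order $\eps$.
\item[(c)] Plain gradient flow with $L=k=2$ and all $\beta_l=1$. Then $\Lambda=1$ and $\Gamma=2\sqrt m$.
\end{enumerate}
\end{remark}

\section{Technique Overview and Main Results}\label{sec:main}
We first define the limiting objects and then explain how the neurons of the saturated layer decouple. The theorems are stated in Section~\ref{sec:thm}. Assumptions~\ref{as:scale} and \ref{as:data} are in force from now on.

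\subsection{Normalized Outputs and Gram Matrices}
Let $U^1=W^{[1]}/\beta_1$, $U^l=W^{[l]}/\alpha_l$ for $2\le l\le L$, and $U^{L+1}=\ip{a}{\cdot}$ with $a=(W^{[L+1]})^\T/\beta_{L+1}$. With the normalized inner product on $\R^m$, we have $\|U^l\|_{\rm HS}=\|W^{[l]}\|_{\rm F}/\alpha_l$ for every $l$. The forward pass is
\[
h_i^0=x_i,\qquad z_i^l=U^lh_i^{l-1},\qquad h_i^l=\sigma(\eps_lz_i^l),\qquad F_i:=\frac{f(x_i)}{\alpha_{L+1}}=\sqrt m\,\ip{a}{h_i^L},
\]
and the backward pass is
\[
\delta_i^{L+1}=1,\qquad b_i^l=(U^{l+1})^*\delta_i^{l+1},\qquad g_i^l=\eps_l\sigma'(\eps_lz_i^l),\qquad \delta_i^l=g_i^l\odot b_i^l .
\]
In the saturated layer we abbreviate $\zeta_i=\eps z_i^k$ and $b_i=b_i^k$. For $i\in[n]$, define
\[
e_i(t)=F_i(t)-Y_i,\qquad r=-e(0),\qquad u(t)=-\int_0^te,\qquad V(t)=\int_0^t|e| .
\]
After time is multiplied by $m\alpha_{L+1}^2\Omega_+/n$, the flow \eqref{eq:gf} becomes
\begin{equation}\label{eq:dyn}
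\dot U^l=\frac{\mu_l\omega_l}{\sqrt m}\sum_{j=1}^n\dot u_j\,\delta_j^l(t)\otimes h_j^{l-1}(t),\qquad \dot F_i=\sum_{j=1}^nG_{ij}(t)\dot u_j,
\end{equation}
with the Gram matrix
\[
G_{ij}=\sum_{l=1}^{L+1}\mu_l\omega_l\ip{\delta_i^l}{\delta_j^l}\ip{h_i^{l-1}}{h_j^{l-1}},\qquad i,j\in[n'].
\]
We split $G=G^-+G^+$ into the lower and the upper layers. In equations between vectors of $\R^n$, matrices are restricted to the training inputs. The linearized network $F^{\rm lin}(t)$ is obtained by replacing $G(t)$ with $G(0)$.

\subsection{Limiting Gram Matrices}
\begin{definition}\label{def:kernel}
Let $\Sigma^0_{ij}=x_i^\T x_j$. For $l\in[L]$, let $Z\sim\N(0,\Sigma^{l-1})$. Put $\Sigma_{ij}^k=\E[\sgn Z_i\sgn Z_j]$ if $l=k$, and otherwise
\[
\Sigma^l_{ij}=\E[\sigma(\eps_lZ_i)\sigma(\eps_lZ_j)],\qquad I^l_{ij}=\eps_l^2\,\E[\sigma'(\eps_lZ_i)\sigma'(\eps_lZ_j)].
\]
With empty products equal to one, define
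\[
\Theta_{ij}=\sum_{l=1}^k\omega_l^*\Sigma_{ij}^{l-1}\prod_{l'=l}^{k-1}I_{ij}^{l'},\qquad
K_{ij}=\sum_{l=k+1}^{L+1}\omega_l^*\Sigma_{ij}^{l-1}\prod_{l'=l}^{L}I_{ij}^{l'},\qquad B_i=\prod_{l=k+1}^LI_{ii}^l .
\]
\end{definition}
Thus $K_{ij}=K(x_i,x_j)$, where $K$ is the NTK of the upper layers acting on the signs of layer $k$. For $k=L$ it is the arcsine kernel.

\begin{proposition}\label{prop:pd}
The matrices $\Sigma^1,\dots,\Sigma^L$ and $K$ are positive definite, and $\Theta_{ii},B_i>0$. If $k\ge2$, then $\Theta$ is positive definite.
\end{proposition}
\begin{proof}
By induction on $l$, we may write $Z_i=w^\T v_i$, with $w$ standard Gaussian and the $v_i$ nonzero and pairwise non-parallel. Suppose that $\sum_ic_i\varphi(w^\T v_i)=0$ almost everywhere. If $\varphi$ is smooth and not a polynomial, differentiate once for each $j\neq i$, in a direction orthogonal to $v_j$ but not to $v_i$. This gives $c_i=0$. If $\varphi=\sgn$, the jump across $v_i^\perp$ gives $c_i=0$. Hence all $\Sigma^l$ and $I^l$ with $l\ge1$ are positive definite. Finally, the entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite.
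\end{proof}

\subsection{Response of the Saturated Layer}
An isolated neuron follows the flow $\phi_w$ of the vector field $\sigma'$, namely
\begin{equation}\label{eq:H}
\phi_w(\zeta)=H^{-1}(H(\zeta)+w),\qquad H(\zeta)=\int_0^\zeta\frac1{\sigma'}=\frac\zeta2+\frac{\sinh2\zeta}4 .
\end{equation}
As $\eps\to\infty$, the initial pre-activations are spread uniformly near the origin. This suggests the following definition.

\begin{definition}[Response function]
With $Z\sim\N(0,1)$, let
\[
\chi(w)=\int_\R\big[\sigma(\phi_w(\zeta))-\sigma(\zeta)\big]\,{\rm d}\zeta,\qquad \psi(w)=\E[Z\chi(wZ)].
\]
Put $c_i=\Theta_{ii}\sqrt{B_i}$, $d_i=\big(B_i/(2\pi\Sigma_{ii}^{k-1})\big)^{1/2}$, $D_i=\frac43c_id_i$ and $D=\diag(D_i)$. The response of sample $i$ is
\begin{equation}\label{eq:Psi}
\Psi_i(w)=\frac{d_i}{\Lambda}\,\psi(c_iSw).
\end{equation}
For $u\in\R^n$ we write $\Psi(u)=(\Psi_i(u_i))_{i\in[n]}$.
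\end{definition}

\begin{proposition}\label{prop:psi}
The functions $\chi$ and $\psi$ are odd and $C^1$. Their derivatives equal $\frac43$ at $0$ and lie in $(0,\frac43)$ elsewhere. Moreover $\psi(w)/\log w\to\sqrt{2/\pi}$ as $w\to\infty$. In particular $\Psi_i'(0)=\Gamma D_i$ and $|\psi(w)|\asymp\log(1+|w|)$.
\end{proposition}
\begin{proof}
By Fubini's theorem and symmetry,
\[
\chi(w)=\int\sigma'(y)\big(y-\phi_{-w}(y)\big)\,{\rm d}y=\int\sigma'(y)\phi_w(y)\,{\rm d}y,
\]
and this function is odd. With $v=\sigma'\circ H^{-1}$ we get $\chi'(w)=\int v(x)^2v(x+w)\,{\rm d}x>0$. By H\"older's inequality this is at most $\int v^3=\int(\sigma')^2=\frac43$, with equality only for $w=0$. By \eqref{eq:H}, $\phi_w(y)/\log w\to\frac12$ and $|\phi_w(y)|\le C(|y|+\log(2+|w|))$. Dominated convergence gives $\chi(w)/\log w\to1$. The claims on $\psi$ follow from $\psi'(w)=\E[Z^2\chi'(wZ)]$ and $\E|Z|=\sqrt{2/\pi}$.
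\end{proof}

\subsection{Estimates at Initial Stage}
The relevant neurons form a sparse set, and we need norms adapted to it. Let
\[
s=\lceil(m/\eps)\log^2m\rceil,\qquad A_i=\{p\in[m]:|\zeta_{i,p}|\le\log^{3/2}m\}.
\]
For a vector $v$ and an $m\times m$ matrix $M$, let
\[
\|v\|_{(s)}=\max_{|A|\le s}\|1_Av\|,\qquad \|M\|_s=\max_{|A|,|A'|\le s}\|1_AM1_{A'}\|,
\]
where $1_A$ is the coordinate projection on $A$.

For the lower layers write $U^l(t)=U^l+\sqrt{\omega_l}\,\vartheta^l(t)$, and give $\vartheta=(\vartheta^l)_{l\le k}$ the Hilbert--Schmidt norm. Let $J_i^l$ be the derivative of $z_i^l$ with respect to $\vartheta$, and let $J_i=J_i^k$. Thus
\begin{equation}\label{eq:J}
J_i^lv=\sqrt{\omega_l}\,v^lh_i^{l-1}+U^l(g_i^{l-1}\odot J_i^{l-1}v),
\end{equation}
where the second term is absent for $l=1$. For $k\le j<l\le L$, let $M_i^{lj}$ be the derivative of $z_i^l$ with respect to $h_i^j$, and let $\tilde g_i^l=\eps_l^2\sigma''(\eps_lz_i^l)$. None of these operators contains the large factor $g_i^k$.

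\begin{proposition}\label{prop:init}
On an enlarged probability space there are standard Gaussian vectors $\nu_i\in\R^m$, each independent of $U^1,\dots,U^k$, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $c\le\|U^l\|\le C$ for all $l$. Also $\|\nu_i\|_\infty\le\log m$, and $\|b_i^l\|_\infty\le\log m$ for $l\ge k$.
\item[(b)] $|A_i|=o(s)$, and $|A_i\cap A_j|\prec m/\eps^2$ for $i\neq j$.
\item[(c)] For a symmetric matrix $\hat\Theta=\Theta+o(1)$, each of the matrices
\[
J_iJ_j^*-\hat\Theta_{ij}{\rm Id},\qquad J_i^lJ_j^*\ \ (l<k),\qquad M_i^{lj},\qquad (M_i^{lj})^\T\diag(\tilde g_i^l\odot b_i^l)M_i^{lk}
\]
satisfies $\|\cdot\|_s\prec\eps^{-1/2}$.
\item[(d)] $G^+=K+o(1)$, and $b_i=\hat B_i^{1/2}\nu_i+O_\prec(m^{-1/2})$ with $\hat B_i=B_i+o(1)$.
\item[(e)] The continuous function
\[
P_i(w):=\frac{\hat B_i^{1/2}}{\sqrt m}\sum_{p\in A_i}\nu_{i,p}\big[\sigma(\phi_{c_iS\nu_{i,p}w}(\zeta_{i,p}))-\sigma(\zeta_{i,p})\big]
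\]
equals $(1+o(1))\Psi_i(w)+o(1)$, uniformly for $|w|\le\log m$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:init}.

\begin{corollary}\label{cor:gram}
With probability tending to one, $\|\delta_i^k\|^2\le C\eps$ and $G(0)=K+\Gamma D+o(1+\Gamma)$.
\end{corollary}
\begin{proof}
In $\delta_i^k=\eps\sigma'(\zeta_i)\odot b_i$, replacing $b_i$ by $\hat B_i^{1/2}\nu_i$ costs $O_\prec(\eps m^{-1/2})=o(\sqrt\eps)$. Given the layers below $k$, the pairs $(\zeta_{i,p},\nu_{i,p})$ are i.i.d. Since $m/\eps\to\infty$, Chebyshev's inequality gives $\|\delta_i^k\|^2/\eps\to\frac43B_i(2\pi\Sigma_{ii}^{k-1})^{-1/2}$. By (a) and (b), $\ip{\delta_i^k}{\delta_j^k}\prec1$ for $i\neq j$, and $\delta_i^k$ is supported on $A_i$ up to $O(m^{-10})$. Now apply (c) to $G^-_{ij}=\mu\ip{\delta_i^k}{J_iJ_j^*\delta_j^k}$.
\end{proof}

Given the hidden layers, $r$ is Gaussian, with bounded mean and with covariance tending to $\Sigma^L$. Hence $1/E\le|r|\le E$ with limiting probability arbitrarily close to one if $E$ is large. We call the intersection of this event with those of Proposition~\ref{prop:init} and Corollary~\ref{cor:gram} the \emph{good event}. On it all further arguments are deterministic. Constants may depend on $E$, and all error terms are uniform in time.

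\subsection{Decoupling of the Unsaturated Neurons}
Let $R=10\log m$. We say that neuron $p$ is \emph{in window} $j$ at time $t$ if $|\zeta_{j,p}(t)|\le R$. For $j\in[n]$, define $q_j,q_j^\circ\in\R^m$, both starting from zero, by
\begin{equation}\label{eq:q}
\dot q_j+\dot q_j^\circ=S\,\dot u_j\,b_j(t)\odot\sigma'(\zeta_j(t)),
\end{equation}
where $\dot q_j$ carries the neurons in window $j$ and $\dot q_j^\circ$ the others. By \eqref{eq:dyn},
\begin{equation}\label{eq:lower}
\eps\dot\vartheta=\sum_{j=1}^nJ_j(t)^*(\dot q_j+\dot q_j^\circ),\qquad \eps\dot z_i^l=\sum_{j=1}^nJ_i^l(t)J_j(t)^*(\dot q_j+\dot q_j^\circ),\quad l\le k .
\end{equation}
If $J_iJ_j^*$ were a constant multiple of the identity, the neurons would not interact through the lower layers. We measure the interaction by
\begin{equation}\label{eq:xi}
\xi_i(t)=\Delta\zeta_i(t)-\sum_{j=1}^n\hat\Theta_{ij}q_j(t),\qquad \xi_p^*(t)=\max_{i\in[n']}\sup_{t'\le t}|\xi_{i,p}(t')| .
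\end{equation}
Since $\sigma'$ varies exponentially, even a brief excursion of $\xi_{i,p}$ can change the fate of neuron $p$. We therefore need a bound with the supremum over time inside the norm.

\begin{proposition}\label{prop:dec}
Let $\gamma>\frac13$. On the good event, for all $t\ge0$,
\[
\|\xi_i(t)\|_{(s)}\prec\eps^{-1},\qquad \|\xi^*(t)\|_{(s)}^2\prec(\eps m)^{-1/2}.
\]
\end{proposition}
Thus only about $\sqrt{m/\eps}$ of the $m/\eps$ relevant neurons are ever disturbed. The others can be integrated by \eqref{eq:H}, and summing over them gives the following law. The range $\gamma\le\frac13$ is simpler and is treated directly.

\begin{proposition}\label{prop:law}
Let $\lambda=\frac12\min\{\lambda_{\min}(K),\min_iD_i\}$. On the good event, for large $m$ and all $t\ge0$,
\begin{equation}\label{eq:lazy}
|e(t)|\le|r|\exp(-\lambda t),\qquad \|\Delta U^l(t)\|_{\rm HS}\le Cm^{-1/2},\quad l\in[L+1].
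\end{equation}
Moreover, there is $u'(t)\in\R^n$ with $|u'(t)-u(t)|\le o(1)V(t)$ such that
\begin{equation}\label{eq:law}
\Delta F_i(t)=\sum_{j=1}^nK_{ij}u_j(t)+o(1)+\begin{cases}\Psi_i(u_i'(t)),&i\le n,\\0,&i>n.\end{cases}
\end{equation}
\end{proposition}
These two propositions are proved in Appendices~\ref{app:dec} and \ref{app:law}. The error in the argument of $\Psi_i$ cannot simply be moved outside, because $\Psi_i$ may be very steep. It will be harmless because $\Psi_i$ is monotone.

\subsection{Statement of the Theorems}\label{sec:thm}
All limits below are in probability as $m\to\infty$. The proofs are in Appendix~\ref{app:thm}.

\begin{theorem}[Effective dynamics]\label{thm:main}
Under Assumptions~\ref{as:scale} and \ref{as:data}, with probability tending to one, $|e(t)|\le|r|\exp(-\lambda t)$ for all $t$. For every $l\in[L+1]$,
\[
\sup_{t\ge0}\frac{\|W^{[l]}(t)-W^{[l]}(0)\|_{\rm F}}{\|W^{[l]}(0)\|_{\rm F}}=O_{\mathbb P}(m^{-1/2}).
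\]
Let $\bar u$ solve
\begin{equation}\label{eq:eff}
\dot{\bar u}=r-K\bar u-\Psi(\bar u),\qquad \bar u(0)=0 .
\end{equation}
Then $\sup_{t\ge0}|u(t)-\bar u(t)|\to0$, and at every test input $x_i$,
\[
\sup_{t\ge0}\Big|F_i(t)-F_i(0)-\sum_{j=1}^nK(x_i,x_j)\bar u_j(t)\Big|\to0 .
\]
\end{theorem}

\begin{theorem}[Range of the linearization]\label{thm:lin}
Under the same assumptions, $\sup_t|F(t)-F^{\rm lin}(t)|\to0$ if and only if $\min\{\Lambda,\Gamma\}\to0$. If $\liminf\min\{\Lambda,\Gamma\}>0$, then both
\[
\sup_{t\ge0}|F(t)-F^{\rm lin}(t)|\qquad\text{and}\qquad\sup_{t\ge0}\frac{\|G(t)-G(0)\|}{\|G(0)\|}
\]
are bounded away from zero in probability.
\end{theorem}

\begin{theorem}[Support vector regression]\label{thm:svr}
Suppose in addition that $\Gamma\to\infty$ and $\Lambda^{-1}\log(1+\Lambda\Gamma)\to\tau\in[0,\infty]$. Let $\hat f$ solve, in the reproducing kernel Hilbert space of $K$,
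\begin{equation}\label{eq:svr}
\text{minimize }\|\hat f\|_K\quad\text{subject to}\quad|\hat f(x_j)-r_j|\le\tau_j:=\frac\tau\pi\sqrt{\frac{B_j}{\Sigma_{jj}^{k-1}}},\qquad j\in[n].
\end{equation}
With probability tending to one the trained network fits every label exactly. At every test input $x_i$,
\[
F_i(\infty)-F_i(0)-\hat f(x_i)\to0,\qquad\text{whereas}\qquad F_i^{\rm lin}(\infty)-F_i(0)\to0 .
\]
\end{theorem}

\begin{remark}
In case (a) of Remark~\ref{rem:ex}, with $\lim\log\beta_k/\log m\in(-\frac12,\frac12)$, the theorems give the following phase diagram.
\begin{center}
\begin{tabular}{lll}
\hline
Scale of layer $k$&Linearization&Change of the test predictions\\
\hline
$\beta_k\ll1$&valid&none\\
$1\lesssim\beta_k\ll\log m$&fails&none\\
$\beta_k=c\log m$&fails&\eqref{eq:svr} with $\tau=1/(2c)$\\
$\beta_k\gg\log m$&fails&interpolation of $r$ with the kernel $K$\\
\hline
\end{tabular}
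\end{center}
For a single sample the third line is soft thresholding,
\[
\hat f(x)=\sgn(r_1)\,(|r_1|-\tau_1)_+\,\frac{K(x,x_1)}{K(x_1,x_1)}.
\]
In general, a sample whose constraint in \eqref{eq:svr} is slack is fitted exactly, yet removing it does not change the limiting predictor.
\end{remark}

\section{Conclusions}\label{sec:concl}
For a saturating activation, a large $\kappa$ and a vanishing relative change of the weights do not imply kernel behavior. A saturated layer gives every sample a private reservoir of neurons. The NTK records how quickly this reservoir responds, but not how much it holds. When it holds an amount comparable to the residuals, the square loss acts on the test predictions as a loss that ignores errors inside a tube. Increasing the initialization of one layer therefore first suppresses learning away from the samples and then restores it.

Our results concern gradient flow, a fixed sample, and one saturated layer. When two consecutive layers have comparable large gains, their unsaturated neurons are comparable in number. We expect the decoupling of Proposition~\ref{prop:dec} to fail in that case, and we leave it open.

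\appendix
\section{Some Technical Lemmas}
The first lemma confines a neuron that may lie in several windows at once, however the residuals oscillate.

\begin{lemma}\label{lem:confine}
Let $Q\in\R^{n\times n}$ be symmetric positive definite, $v\in\R^n$ and $R'>0$. Let $q$ be an absolutely continuous path in $\R^n$ such that, for each $j$, $\dot q_j=0$ almost everywhere on $\{t:|v_j+(Qq(t))_j|>R'\}$. Then $|q(t_1)-q(t_0)|\le CR'$ for all $t_0<t_1$, where $C$ depends only on $n$, $\|Q\|$ and $\|Q^{-1}\|$.
\end{lemma}
\begin{proof}
Call $j$ \emph{free} at time $t$ if $|v_j+(Qq(t))_j|\le R'$. Let $\mathcal J$ be the set of indices that are free at some time in $(t_0,t_1)$. We show by induction on $N=|\mathcal J|$ that $|q(t_1)-q(t_0)|\le C_NR'$, starting from $C_0=0$. Let
\[
t'=\max_{j\in\mathcal J}\ \inf\{t\in(t_0,t_1):j\text{ is free at }t\}.
\]
At most $N-1$ indices are ever free in $(t_0,t')$, so $q$ stays within $C_{N-1}R'$ of $q(t_0)$ on $[t_0,t']$. Every $j\in\mathcal J$ is free at some time in $[t_0,t']$. Hence
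\[
|v_j+(Qq(t_0))_j|\le(1+\|Q\|C_{N-1})R',\qquad j\in\mathcal J .
\]
Reversing time gives the same bound at $t_1$. The vector $q(t_1)-q(t_0)$ is supported on $\mathcal J$. Subtracting, and inverting the block $Q_{\mathcal J\mathcal J}$, completes the induction.
\end{proof}

The second lemma describes the reaction of the upper layers to a sparse change of their input. Put
\[
\rho=\eps^{-1}+m^{-1/2},
\]
and note that $\sqrt\eps\rho$ decays like a power of $m$. We repeatedly use the following fact: outside its $s$ largest coordinates, a vector $y$ satisfies
\begin{equation}\label{eq:top}
|y_p|\le\sqrt{m/s}\,\|y\|_{(s)}\le\sqrt\eps\,\|y\|_{(s)} .
\end{equation}

\begin{lemma}\label{lem:upper}
Work on the good event. Change each $U^l$, $l>k$, by at most $Cm^{-1/2}$ in Hilbert--Schmidt norm. Change $h_i^k$ by $v+O(m^{-10})$, where $v$ has at most $s$ nonzero coordinates and $\|v\|_\infty\le2$. Then, for $k\le l\le L$,
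\[
\|\Delta h_i^l\|+\|\Delta b_i^l\|+\|\Delta\delta_i^{l+1}\|\prec\eps^{-1/2},\qquad \|\Delta b_i^l\|_{(s)}\prec\rho .
\]
\end{lemma}
\begin{proof}
We drop the index $i$. For $l>k$ let $y^l=M^{lk}v$. Since $\|v\|\prec\eps^{-1/2}$, Proposition~\ref{prop:init}(c) gives $\|y^l\|\prec\eps^{-1/2}$ and $\|y^l\|_{(s)}\prec\eps^{-1}$. By \eqref{eq:top}, $\|\min\{|y^l|,(y^l)^2\}\|\prec\eps^{-1}$. A function $\varphi$ with two bounded derivatives satisfies
\[
|\varphi(z+y+w)-\varphi(z)-\varphi'(z)y|\le C|w|+C\min\{|y|,y^2\}.
\]
Upward induction therefore yields, for $l>k$,
\[
\Delta z^l=y^l+O_\prec(\rho),\quad \Delta h^l=g^l\odot y^l+O_\prec(\rho),\quad \Delta g^l=\tilde g^l\odot y^l+O_\prec(\rho).
\]
Unrolling the backward recursion gives, for $k\le j\le L$,
\[
\Delta b^j=\sum_{j<l\le L}(M^{lj})^\T\big[\Delta g^l\odot(b^l+\Delta b^l)\big]+O(m^{-1/2}).
\]
Assume the two bounds on $\Delta b^l$ for $l>j$. We have $\|\Delta g^l\|_\infty\le C$ and $\|\Delta g^l\|_{(s)}\prec\rho$. Applying \eqref{eq:top} to $\Delta g^l$, we find
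\[
\|\Delta g^l\odot\Delta b^l\|\prec\|\Delta b^l\|_{(s)}+\sqrt\eps\rho\,\|\Delta b^l\|\prec\rho .
\]
As $\|b^l\|_\infty\le\log m$, it follows that
\[
\Delta b^j=\sum_{j<l\le L}(M^{lj})^\T\diag(\tilde g^l\odot b^l)M^{lk}v+O_\prec(\rho).
\]
Proposition~\ref{prop:init}(a),(c) now give both bounds on $\Delta b^j$. Finally, $\Delta\delta^l=\Delta g^l\odot b^l+(g^l+\Delta g^l)\odot\Delta b^l$ for $k<l\le L$.
\end{proof}

\section{Detailed Proofs}
\subsection{Proof of Proposition~\ref{prop:init}}\label{app:init}
\emph{(a), (b).} The bounds on $\|U^l\|$ are standard \cite{vershynin2018}. They bound all the operators $J_i^l$ and $M_i^{lj}$. For $l\ge k$, the vector $b_i^l$ is the image of $a$ under a bounded operator that depends only on the hidden layers. Its coordinates are thus conditionally Gaussian with bounded variance, which gives the bound on $\|b_i^l\|_\infty$. The bound on $\nu_i$ holds for any standard Gaussian vector.

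Given the layers below $l$, the rows $(z_{i,p}^l)_i$ are i.i.d.\ centered Gaussian with covariance $\ip{h_i^{l-1}}{h_j^{l-1}}$. By Chebyshev's inequality and induction, $\ip{h_i^l}{h_j^l}\to\Sigma_{ij}^l$, and $\ip{g_i^l}{g_j^l}\to I_{ij}^l$ for $l\neq k$. The $2\times2$ principal minors of $\Sigma^{k-1}$ are positive. Hence $|A_i|$ and $|A_i\cap A_j|$ have conditional means $O(m\eps^{-1}\log^{3/2}m)$ and $O(m\eps^{-2}\log^3m)$. Markov's inequality gives (b).

\emph{(c).} Let $U$ have i.i.d.\ $\N(0,1/m)$ entries, let $\|A\|\le C$, and let $|v|=|v'|=1$. For $0<t\le1$, each of the variables
\[
v^\T UAv',\qquad v^\T\Big(UAU^\T-\frac{\tr A}m{\rm Id}\Big)v'
\]
exceeds $t$ in absolute value with probability at most $2\exp(-cmt^2)$. The first is Gaussian. For the second we use the Hanson--Wright inequality \cite{vershynin2018}: a quadratic form with matrix $Q$ in a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\|Q\|_{\rm F}^2,t/\|Q\|\})$. Here $\|Q\|_{\rm F}^2\le C/m$ and $\|Q\|\le C/m$.

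Take a $\frac14$-net of the unit sphere on every set of $s$ coordinates. There are at most $\exp(Cs\log m)$ pairs of net points, and $\|\cdot\|_s$ is at most twice the maximum over these pairs. So, with probability tending to one,
\begin{equation}\label{eq:rip}
\|UA\|_s+\Big\|UAU^\T-\frac{\tr A}m{\rm Id}\Big\|_s\le C\sqrt{\frac{s\log m}m}\prec\eps^{-1/2}.
\end{equation}
The matrix $M_i^{lj}$ has the form $U^lA$ with $A$ independent of $U^l$. For $l<k$, the transpose of $J_i^lJ_j^*$ is $U^k\diag(g_j^{k-1})J_j^{k-1}(J_i^l)^*$, which has the same form. Next, \eqref{eq:J} gives
\[
J_i^l(J_j^l)^*=\omega_l\ip{h_i^{l-1}}{h_j^{l-1}}{\rm Id}+U^lA^l(U^l)^\T,\quad A^l=\diag(g_i^{l-1})J_i^{l-1}(J_j^{l-1})^*\diag(g_j^{l-1}),
\]
with $A^1=0$. By \eqref{eq:rip}, this matrix is within $O_\prec(\eps^{-1/2})$ in $\|\cdot\|_s$ of $\hat\Theta_{ij}^l{\rm Id}$, where $\hat\Theta_{ij}^l=\omega_l\ip{h_i^{l-1}}{h_j^{l-1}}+\tr A^l/m$. In particular its diagonal entries are uniformly close to $\hat\Theta_{ij}^l$. Thus $\tr A^{l+1}/m=I_{ij}^l\hat\Theta_{ij}^l+o(1)$ for $l<k$, and $\hat\Theta:=\hat\Theta^k\to\Theta$.

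For the last matrix in (c), condition on the hidden layers. Fix net points $v,v'$, and put $y=M_i^{lj}v$ and $y'=M_i^{lk}v'$. We must bound $\sum_py_py_p'\tilde g_{i,p}^lb_{i,p}^l$. Let $T$ consist of the $s$ largest coordinates of $y$ and those of $y'$. The sum over $T$ is $O_\prec(\eps^{-1})$, by (a) and the bounds on $\|M_i^{lj}\|_s$. Outside $T$ we have $|y_p|\prec(\eps s)^{-1/2}\le m^{-1/2}$. The sum outside $T$ is therefore a centered Gaussian function of $a$ with standard deviation $O_\prec(m^{-1/2})$. A union bound over the net makes it $O_\prec(\sqrt{s/m})$.

\emph{(d).} Let $k\le l<L$. Let $\Pi$ be the orthogonal projection on the span of the $h_i^l$, let $U'$ be an independent copy of $U^{l+1}$, and put $\tilde U=U^{l+1}({\rm Id}-\Pi)+U'\Pi$. Then $\tilde U$ has i.i.d.\ $\N(0,1/m)$ entries, and it is independent of the other layers and $U^{l+1}\Pi$ jointly. These determine all $\delta_i^{l+1}$ and $g_i^l$. Conditionally on them, the vectors $\tilde b_i^l=\tilde U^\T\delta_i^{l+1}$ have i.i.d.\ Gaussian rows with covariance $\ip{\delta_i^{l+1}}{\delta_j^{l+1}}$.

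The difference $b_i^l-\tilde b_i^l=\Pi(U^{l+1}-U')^\T\delta_i^{l+1}$ is the image of $a$ under a bounded operator of rank at most $n'$ that is independent of $a$. Its Euclidean norm is therefore $O_{\mathbb P}(1)$. Starting from $b_i^L=a$, the conditional law of large numbers gives $\ip{\delta_i^l}{\delta_j^l}\to\prod_{l'=l}^LI_{ij}^{l'}$ for $l>k$. Hence $G^+\to K$. We take $\hat B_i=\|\delta_i^{k+1}\|^2$ and $\nu_i=\hat B_i^{-1/2}\tilde b_i^k$. If $k=L$, we take $\hat B_i=1$ and $\nu_i=a$.

\emph{(e).} Remove the factor $\hat B_i^{1/2}$, insert the indicator of $|\nu_{i,p}|\le\log m$, and condition on the layers below $k$. We obtain a sum of $m$ i.i.d.\ terms, each bounded by $2m^{-1/2}\log m$, with total variance $O_\prec(\eps^{-1})$. By Bernstein's inequality, for fixed $w$ it is within $O_\prec(\eps^{-1/2})$ of its mean with probability at least $1-m^{-10}$. Since $S\le Cm^{3/2}$, the sum and its mean are $m^3$-Lipschitz in $w$. A grid of mesh $m^{-4}$ makes the estimate uniform.

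In the mean, the integrand has the sign of $w$. The density of $\zeta_{i,p}$ on $\{|\zeta|\le\log^{3/2}m\}$ is $(1+o(1))\eps^{-1}(2\pi\Sigma_{ii}^{k-1})^{-1/2}$. After this substitution, removing the two truncations costs $o(1)$. Indeed $|\chi(w')|\le\frac43|w'|$, the Gaussian tail beyond $\log m$ is smaller than any power of $m$, and $|\sigma(\phi_{w'}(\zeta))-\sigma(\zeta)|\le C\exp(-2|\zeta|)$ when $|w'|\le m^2$ and $|\zeta|>\log^{3/2}m$. What remains is $(1+o(1))B_i^{-1/2}\Psi_i(w)$. \qed

\subsection{Proof of Proposition~\ref{prop:dec}}\label{app:dec}
Let $\mathcal D(t)=\max_{i,\,l\le k}\|J_i^l(t)-J_i^l\|$ and $\|q\|^2=\sum_j\|q_j\|^2$. Fix a small constant $c_0>0$, and consider an interval $[0,t_1]$ on which
\begin{equation}\label{eq:boot}
V\le2E/\lambda,\qquad \|\xi^*\|_{(s)}^2\le\eps^{-1},\qquad \mathcal D\le c_0,\qquad \max_l\|\Delta U^l\|_{\rm HS}\le1 .
\end{equation}
These quantities are continuous and vanish at $t=0$. If we show that the inequalities are strict on every such interval, they hold for all time. Steps 1 and 2 are valid for every $\gamma\in(0,1)$.

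\emph{Step 1: sparsity and path length.} At most $m/\eps$ neurons have $\xi_p^*(t_1)>1$. Consider a neuron outside $\bigcup_iA_i$ with $\xi_p^*(t_1)\le1$. Until it enters a window, all $q_{j,p}$ vanish, so $|\Delta\zeta_{i,p}|\le1$ for all $i$. It therefore never enters a window. Hence at most $s$ neurons visit a window during $[0,t_1]$, and $q$ and $\dot q$ are supported on them.

Beyond $R$, both $\sigma'$ and $1-|\sigma|$ are at most $4m^{-20}$. Since $\|b_j(t)\|_\infty\le C\sqrt m$ and $S\le Cm^{3/2}$, we obtain
\begin{equation}\label{eq:out}
\|\dot q_j^\circ\|_\infty\le m^{-17}|e| .
\end{equation}
Also $\Delta h_i^k$ has the form required in Lemma~\ref{lem:upper}, and $\|\Delta U^l\|_{\rm HS}\le Cm^{-1/2}V$ for $l>k$ by \eqref{eq:dyn}. The lemma gives
\begin{equation}\label{eq:up}
G^+(t)=K+o(1),\qquad \|\Delta b_i(t)\|_{(s)}\prec\rho .
\end{equation}
Thus $G(t)\succeq\lambda\,{\rm Id}$, so $|e(t)|\le|r|\exp(-\lambda t)$ and $V\le E/\lambda$. Furthermore,
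\[
-\frac{{\rm d}|e|}{{\rm d}t}=\frac{e^\T G(t)e}{|e|}\ge\sqrt{\lambda\,e^\T G(t)e},\qquad e^\T G(t)e=m\sum_l\frac{\|\dot U^l\|_{\rm HS}^2}{\mu_l\omega_l}.
\]
As $\mu\le C$, integration yields
\begin{equation}\label{eq:path}
\int_0^{t_1}\|\dot\vartheta\|+\sum_l\int_0^{t_1}\|\dot U^l\|_{\rm HS}\le Cm^{-1/2}.
\end{equation}
This proves \eqref{eq:lazy} on $[0,t_1]$, and it makes the first and last inequalities in \eqref{eq:boot} strict.

\emph{Step 2: the lower Jacobians.} By \eqref{eq:J},
\[
\mathcal D\le C\Big(\|\vartheta\|+\max_{i,\,l<k}\|\Delta z_i^l\|_\infty\Big).
\]
Integrate \eqref{eq:lower} with the Jacobians frozen. Up to errors of norm at most $C\eps^{-1}\int_0^t\mathcal D\|\dot q\|+m^{-16}$, we have $\vartheta=\eps^{-1}\sum_jJ_j^*q_j$ and $\Delta z_i^l=\eps^{-1}\sum_jJ_i^lJ_j^*q_j$. For $l<k$, Proposition~\ref{prop:init}(c) gives $\|J_i^lJ_j^*q_j\|_\infty\prec\sqrt{m/\eps}\,\|q\|$. Therefore
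\[
\mathcal D(t)\le O_\prec\big(\sqrt m\,\eps^{-3/2}\|q(t)\|+m^{-15}\big)+\frac C\Lambda\int_0^t\mathcal D\|\dot q\| .
\]
Put $\ell=\int_0^{t_1}\|\dot q\|$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:gron}
\ell\le C\Lambda\quad\Longrightarrow\quad\mathcal D\prec\sqrt m\,\eps^{-3/2}\sup_{t\le t_1}\|q(t)\|+m^{-15}.
\end{equation}

\emph{Step 3: the interaction.} Now let $\gamma>\frac13$. If $k=1$, then $\mathcal D=0$ and $J_iJ_j^*=\hat\Theta_{ij}{\rm Id}$. So $\|\xi^*\|_\infty\le m^{-16}$ by \eqref{eq:out}, and we are done.

Let $k\ge2$. Propositions~\ref{prop:pd} and \ref{prop:init}(c) give $\|\sum_jJ_j^*\dot q_j\|\ge c\|\dot q\|$. If $c_0$ is small, the same holds for $J_j(t)$ with a smaller $c$. By \eqref{eq:lower}, \eqref{eq:out} and \eqref{eq:path},
\[
\ell\le C\eps m^{-1/2}=C\Lambda .
\]
For each neuron $p$, apply Lemma~\ref{lem:confine} to $(q_{j,p})_{j\le n}$, with $Q=\hat\Theta$, $v=(\zeta_{j,p})_{j\le n}$ and $R'=R+\xi_p^*(t_1)$. Summing over the support of $q$ gives
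\[
\|q(t)\|\le C\big(R\sqrt{s/m}+\|\xi^*(t_1)\|_{(s)}\big)\prec\eps^{-1/2}.
\]
By \eqref{eq:gron}, $\mathcal D\prec\sqrt m\,\eps^{-2}$, which tends to zero.

Write $\xi_i=X_i+X_i'$, where $X_i=\sum_j(J_iJ_j^*-\hat\Theta_{ij}{\rm Id})q_j$. By \eqref{eq:lower} and Minkowski's inequality,
\[
\Big\|\sup_{t\le t_1}|X_i'|\Big\|\le\int_0^{t_1}\|\dot X_i'\|\le C\ell\sup_{t\le t_1}\mathcal D+m^{-16}\prec\eps^{-1}.
\]
By Proposition~\ref{prop:init}(c), $\|X_i\|_{(s)}\prec\eps^{-1}$ and $\|\dot X_i\|_{(s)}\prec\eps^{-1/2}\|\dot q\|$. This proves the first claim. For the second, use $\sup_tX_{i,p}^2\le2\int|X_{i,p}\dot X_{i,p}|$. For any set $A$ of at most $s$ neurons, the Cauchy--Schwarz inequality gives
\[
\Big\|1_A\sup_{t\le t_1}|X_i|\Big\|^2\le2\int_0^{t_1}\|1_AX_i\|\,\|1_A\dot X_i\|\prec\eps^{-3/2}\Lambda=(\eps m)^{-1/2}.
\]
Since $\gamma>\frac13$, we have $\eps^{-2}\le(\eps m)^{-1/2}$, and so $\|\xi^*\|_{(s)}^2\prec(\eps m)^{-1/2}$. Since $\gamma<1$, this is $o(\eps^{-1})$. All inequalities in \eqref{eq:boot} are now strict. \qed

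\subsection{Proof of Proposition~\ref{prop:law}}\label{app:law}
\emph{The case $\gamma\le\frac13$.} Here $\Lambda$ decays like a power of $m$. In \eqref{eq:boot}, strengthen the first inequality to $V\le2E/(\lambda(1+\Gamma))$, so that $SV\le C\Lambda$. Steps 1 and 2 above apply. By \eqref{eq:q} and \eqref{eq:up}, $\|\dot q\|\prec S|e|\eps^{-1/2}$, and hence $\|q\|\le\ell\prec\Lambda\eps^{-1/2}$. Then \eqref{eq:gron} gives $\mathcal D\prec\eps^{-1}$. By \eqref{eq:lower}, both $\|\xi^*\|$ and $\|\Delta\zeta_i\|$ are at most $C\ell+m^{-16}\prec\Lambda\eps^{-1/2}$. Consequently
\[
\|\Delta\delta_i^k\|\prec\eps(\Lambda\eps^{-1/2}+\rho),
\]
which is $o(\sqrt\eps)$. With Corollary~\ref{cor:gram} and \eqref{eq:up}, this gives $G(t)=K+\Gamma D+o(1+\Gamma)$. Thus $V\le E/(\lambda(1+\Gamma))$, all the inequalities are strict, and they hold for all time. Integrating \eqref{eq:dyn} gives \eqref{eq:law} with $\Gamma D_iu_i$ in place of $\Psi_i(u_i')$. Since $\Gamma u$ is bounded and $\Lambda\to0$, we have $\Gamma D_iu_i=\Psi_i(u_i)+o(1)$, and we may take $u'=u$.

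\emph{The case $\gamma>\frac13$.} We have already proved \eqref{eq:lazy} and \eqref{eq:up} for all time. Note that $\sqrt m\,\eps^{-1/2}\rho$ decays like a power of $m$.

\emph{Step 1: the upper layers.} Regard $F_i$ as a function of the upper weights and of $h_i^k$. First move the upper weights along their trajectory, with $h_i^k$ frozen. By Lemma~\ref{lem:upper}, the time derivative of the output is $\sum_j(K_{ij}+o(1))\dot u_j$. Then move $h_i^k$ along the segment to $h_i^k(t)$. The gradient along this segment is $\sqrt m$ times the backward vector of layer $k$, to which Lemma~\ref{lem:upper} applies again. With Proposition~\ref{prop:init}(d), we obtain
\begin{equation}\label{eq:split}
\Delta F_i=\sum_{j=1}^nK_{ij}u_j+T_i+o(1),\qquad T_i:=\frac{\hat B_i^{1/2}}{\sqrt m}\sum_p\nu_{i,p}\Delta h_{i,p}^k .
\end{equation}
In particular $T_i$ is bounded for $i\le n$.

\emph{Step 2: exceptional neurons.} Let $\delta=1/\log m$. Let $\mathcal B$ consist of the neurons with $\xi_p^*(\infty)>\delta$ and of those that lie in two of the sets $A_j$. By Propositions~\ref{prop:dec} and \ref{prop:init}(b), $|\mathcal B|\prec\sqrt{m/\eps}$. So $\mathcal B$ contributes $O_\prec(\eps^{-1/2})$ to $T_i$ and to $P_i$.

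Let $p\notin\mathcal B$. If $p$ lies in no $A_j$ with $j\le n$, it never enters a training window, and all $q_{j,p}$ vanish. Suppose that $p\in A_j$ with $j\le n$. Until $p$ enters another window, only $q_{j,p}$ moves, and only while $|\zeta_{j,p}+\hat\Theta_{jj}q_{j,p}|\le R+1$. Hence $|q_{j,p}|\le CR$. The other pre-activations of $p$ then move by at most $CR\ll\log^{3/2}m$, so $p$ never enters another window. It follows that, for every $i\in[n']$, the neurons outside $A_i\cup\mathcal B$ contribute $o(1)$ to $T_i$.

By Proposition~\ref{prop:dec} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
\frac1{\sqrt m}\sum_{p\in A_i}|\nu_{i,p}\xi_{i,p}(t)|\prec\sqrt m\,\eps^{-3/2}.
\end{equation}
For $i>n$ and $p\in A_i\setminus\mathcal B$, we have $|\Delta h_{i,p}^k|\le|\xi_{i,p}|$. So $T_i=o(1)$, which proves \eqref{eq:law} at the test inputs.

\emph{Step 3: integration of one neuron.} Fix $i\le n$ and $t>0$. For $p\in A_i\setminus\mathcal B$, let $\tilde\zeta_p(t)=\zeta_{i,p}+\hat\Theta_{ii}(q_{i,p}(t)+q_{i,p}^\circ(t))$. At all times,
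\[
|\zeta_{i,p}(t)-\tilde\zeta_p(t)|\le|\xi_{i,p}(t)|+m^{-16}\le2\delta .
\]
By \eqref{eq:small}, we may replace $\sigma(\zeta_{i,p}(t))$ by $\sigma(\tilde\zeta_p(t))$ in $T_i$. The function $\log\sigma'$ is $2$-Lipschitz and $H'=1/\sigma'$. Thus \eqref{eq:q} gives
\begin{equation}\label{eq:int}
H(\tilde\zeta_p(t))-H(\zeta_{i,p})=\hat\Theta_{ii}S\int_0^t(1+O(\delta))\,b_{i,p}(t')\,\dot u_i(t')\,{\rm d}t' .
\end{equation}
Define
\[
\varpi_p=\frac1{V(t)}\int_0^t\big|b_{i,p}(t')-\hat B_i^{1/2}\nu_{i,p}\big|\,|e(t')|\,{\rm d}t' .
\]
By \eqref{eq:up} and Proposition~\ref{prop:init}(d), $\|1_{A_i}\varpi\|\prec\rho$. The neurons with $\delta|\nu_{i,p}|<\varpi_p$ therefore contribute at most
\[
\frac C{\delta\sqrt m}\sum_{p\in A_i}\varpi_p\prec\sqrt m\,\eps^{-1/2}\rho
\]
to $T_i$ and to $P_i$. For each remaining neuron, \eqref{eq:int} reads
\[
\tilde\zeta_p(t)=\phi_{c_iS\nu_{i,p}w_p}(\zeta_{i,p}),\qquad |w_p-u_i(t)|\le\delta'V(t),
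\]
where $\delta'=o(1)$ does not depend on $p$ or $t$.

Every summand of $P_i(w)$ is nondecreasing in $w$, whatever the sign of $\nu_{i,p}$. Hence
\[
P_i(u_i-\delta'V)-o(1)\le T_i\le P_i(u_i+\delta'V)+o(1).
\]
By continuity, $T_i=P_i(u_i')+o(1)$ for some $u_i'$ within $\delta'V$ of $u_i$. Since $T_i$ is bounded, Proposition~\ref{prop:init}(e) gives $T_i=\Psi_i(u_i')+o(1)$. Together with \eqref{eq:split}, this is \eqref{eq:law}. \qed

\subsection{Proofs of the Theorems}\label{app:thm}
It suffices to argue on the good event for each fixed $E$. By compactness, we may consider an arbitrary sequence of initializations in this event along which $r$ converges to some $r_*\neq0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two claims follow from \eqref{eq:lazy} and $\|U^l\|_{\rm HS}\ge c$. Since $\dot u=r-\Delta F$ on the training inputs, \eqref{eq:law} gives
\begin{equation}\label{eq:ueq}
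\dot u=r-Ku-\Psi(u')+o(1),\qquad u'=u+o(1),
\end{equation}
and $\Psi(u')$ is bounded. Differentiating \eqref{eq:eff} and using $\Psi_i'>0$, we get $|\dot{\bar u}|\le|r|\exp(-\lambda t)$. So $\bar u$ and $\Psi(\bar u)$ are bounded too. By monotonicity,
\[
(u-\bar u)^\T(\Psi(u')-\Psi(\bar u))\ge(u-u')^\T(\Psi(u')-\Psi(\bar u))=o(1).
\]
Therefore $\frac12\frac{\rm d}{{\rm d}t}|u-\bar u|^2\le-\lambda|u-\bar u|^2+o(1)$ uniformly in time, and $\sup_t|u-\bar u|\to0$. The last claim follows from \eqref{eq:law} for $i>n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $e^{\rm lin}$ and $u^{\rm lin}$ be the analogues of $e$ and $u$ for the linearized network, and let $\Gamma_1=1+\Gamma$. By Corollary~\ref{cor:gram}, $|e^{\rm lin}(t)|\le|r|\exp(-\lambda\Gamma_1t)$. Hence
\begin{equation}\label{eq:lintest}
|u^{\rm lin}|\le C/\Gamma_1,\qquad \Delta F_i^{\rm lin}=\sum_{j=1}^nK_{ij}u_j^{\rm lin}+o(1),\quad i>n .
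\end{equation}
Pass to a subsequence along which $\Gamma/\Gamma_1\to\theta\in[0,1]$ and $\Lambda\to\Lambda_*\in[0,\infty]$. By Proposition~\ref{prop:psi}, the functions $w\mapsto\Psi_i(w/\Gamma_1)$ are $D_i$-Lipschitz, and they converge locally uniformly to
\[
\Psi_i^*(w)=\begin{cases}\theta D_iw,&\Lambda_*=0\text{ or }\theta=0,\\ d_i\Lambda_*^{-1}\psi(c_i\Lambda_*\theta w),&0<\Lambda_*<\infty,\ \theta>0,\\0,&\Lambda_*=\infty,\ \theta>0.\end{cases}
\]
Let $v(t)=\Gamma_1u(t/\Gamma_1)$, so that $\dot v(t)=-e(t/\Gamma_1)$. We have $\Gamma_1V(t/\Gamma_1)\le|r|t$. Proposition~\ref{prop:law} and Gr\"onwall's inequality therefore show that $v$ converges, in $C^1$ on compact intervals, to the solution of
\[
\dot v=r_*-(1-\theta)Kv-\Psi^*(v),\qquad v(0)=0 .
\]
By Corollary~\ref{cor:gram}, the same holds for the linearized network, with $\theta Dv$ in place of $\Psi^*(v)$.

Suppose that $\min\{\Lambda,\Gamma\}\to0$. Then the two limit equations agree, and their solution satisfies $\dot v(t)\to0$ as $t\to\infty$. Since $|e|$ and $|e^{\rm lin}|$ are nonincreasing, $\sup_t|e-e^{\rm lin}|\to0$. Both are bounded by $|r|\exp(-\lambda t)$, so also $\sup_t|u-u^{\rm lin}|\to0$. The test inputs are then covered by \eqref{eq:law} and \eqref{eq:lintest}.

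Suppose instead that $\Lambda_*>0$ and $\theta>0$. By Proposition~\ref{prop:psi}, $|\Psi_i^*(w)|<\theta D_i|w|$ for $w\neq0$. If the two limit solutions were equal, they would vanish identically, which is impossible because $r_*\neq0$. So $\sup_t|e-e^{\rm lin}|$ does not tend to zero along any subsequence. Finally, if $\sup_t\|G(t)-G(0)\|=o(\Gamma_1)$ along a subsequence, then \eqref{eq:dyn} would force the two limit solutions to be equal. Since $\|G(0)\|\asymp\Gamma_1$, this proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svr}]
The labels are fitted by Theorem~\ref{thm:main}, and the claim on $F^{\rm lin}$ follows from \eqref{eq:lintest}. By Theorem~\ref{thm:main}, it remains to find the limit of $\bar u(\infty)$. This vector is the minimizer of the uniformly strongly convex function
\[
\tfrac12u^\T Ku-r^\T u+\sum_{j=1}^n\int_0^{u_j}\Psi_j(w)\,{\rm d}w .
\]
If $\tau=\infty$, Proposition~\ref{prop:psi} gives $|\Psi_j(w)|\ge c\min\{1,|w|\}\log(1+S)/\Lambda\to\infty$ for every $w\neq0$. As $\Psi(\bar u)$ is bounded, $\bar u(\infty)\to0$. This agrees with \eqref{eq:svr}, whose solution is then $\hat f=0$.

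Let $\tau<\infty$. Then $S\to\infty$, since otherwise $\log(1+S)/\Lambda\asymp\Gamma\to\infty$ along a subsequence. By Proposition~\ref{prop:psi},
\[
\Psi_j(w)\to d_j\sqrt{2/\pi}\,\tau\sgn w=\tau_j\sgn w .
\]
The convex functions above thus converge pointwise to $\frac12u^\T Ku-r_*^\T u+\sum_j\tau_j|u_j|$, and their minimizers converge to its minimizer $\hat u$. The optimality conditions are
\[
|r_{*,j}-(K\hat u)_j|\le\tau_j,\qquad r_{*,j}-(K\hat u)_j=\tau_j\sgn\hat u_j\quad\text{if }\hat u_j\neq0 .
\]
So $f_*=\sum_j\hat u_jK(\cdot,x_j)$ is feasible for \eqref{eq:svr} with data $r_*$. Every feasible $f$ satisfies
\[
\ip{f_*}{f-f_*}_K=\sum_j\hat u_j\big(f(x_j)-f_*(x_j)\big)\ge0,
\]
and hence $f_*$ is the solution. By strong convexity $\hat u$ is a Lipschitz function of the data, so $\hat f(x_i)\to f_*(x_i)$ as well.
\end{proof}

\end{document}
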